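\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{asu}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{The exact delay-rate threshold for finite time anti-synchronization of irreducible delay-coupled complex-valued neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies finite time anti-synchronization of master-slave complex-valued neural networks in which every connection has its own bounded delay, with $\dot\tau_{jk}\le\delta$ and $0<\delta<1$. The activation functions are odd, bounded and Lipschitz. The controller is memoryless, cancels the external input, and contains a relay of arbitrarily small amplitude. We define network gains $r_p$ by generalized $p$-norms and prove that, for irreducible networks,
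\[
\Theta(\delta)=\inf_{1\le p<\infty}(1-\delta)^{-1/p}r_p
\]
gives the exact threshold. If $\Theta(\delta)<1$, the error vanishes in finite time for all such delays and all bounded inputs. If $\Theta(\delta)>1$ and the nonlinear control terms are small, then suitable smooth delays and a bounded time-varying input keep the error from converging. Thus the elementary Lyapunov--Krasovskii functional attains the true threshold at every rate, once its exponent and norms are free. Examples solved in closed form show that every exponent $p\in(1,\infty)$ is needed, and that arbitrarily weak coupling of two anti-synchronizing networks can destroy the property.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Complex-valued neural networks (CVNNs) process amplitude and phase together, and are natural models for wave-related signals. Each neuron has a two-dimensional state, so a connection can rotate a signal and an activation function can redirect it. This makes their dynamics harder to decide than those of real-valued networks.

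In drive-response synchronization (SYN) \cite{pecora}, a slave system is made to follow a master. In anti-synchronization (A-SYN), the sum of the two states is driven to zero. Wang and Chen \cite{wang} obtained finite time A-SYN of delayed real-valued networks by a two-phase argument. Liu and Li \cite{liuli} extended it to CVNNs with asynchronous delays, that is, with a separate time-varying delay $\tau_{jk}(t)$ on each connection. They used a memoryless controller and a weighted maximum norm. They observed that their gains were much larger than their simulation needed, and proposed trying other norms and treating the CVNN without decomposition. Criteria in three generalized norms had been given for exponential stability in \cite{liuchen}.

The usual way to lower the gains is to assume $\dot\tau_{jk}\le\delta<1$. This leads to Lyapunov--Krasovskii and input-output criteria containing the factor $1-\delta$ \cite{fridman,kao,papa}. These criteria are sufficient conditions, as is the recent comparison criterion of \cite{leishman} for arbitrary bounded delays. Exact criteria are known for linear equations with constant delays \cite{chen,yanchuk}, and for linear asynchronous iterations with no rate restriction \cite{chazan}. In robust control, scaled small-gain tests are necessary against time-varying \cite{shamma} and slowly time-varying \cite{poolla} operators. Those perturbations are much more general than delays. A delay with $\dot\tau<1$ cannot even exchange the order of two signals.

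Motivated by this gap, we ask which gains are really needed for a prescribed $\delta$, and which norm finds them. We consider networks whose couplings all carry delays and whose activations are odd, bounded and Lipschitz. We require A-SYN for all delay bounds, all bounded time-varying inputs (which the controller cancels), and all positive relay amplitudes. For irreducible networks the threshold is then $\Theta(\delta)=1$. To our knowledge, no exact threshold at a prescribed delay rate was known for such networks.

The main work is necessity. If no functional of any exponent exists, duality gives a way to amplify signals by permuting and stretching them. We then show that increasing time changes with slope near $1$ can imitate all the required permutations. The idea behind this step comes from the theory of Kakutani equivalence \cite{orw}; the form we need is proved here.

Section \ref{model} gives the model, assumptions and norms. Section \ref{main} states and proves the results. Section \ref{nu} computes thresholds explicitly, and Section \ref{conclude} concludes.

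\textit{Notations.} We regard $\C$ as a real plane with inner product $\langle z,z'\rangle=\re(\bar zz')$. Spans, norms and linear maps are over $\mathbb R$. The symbol $|\cdot|$ denotes the Euclidean norm, or the size of a finite set, and $s^+=\max(s,0)$. We put $\sgn z=z/|z|$ for $z\ne0$, and $\sgn0$ is the closed unit disc.

\section{Model description}\label{model}

Consider the master and slave CVNNs
\begin{align}
\dot x_j(t)&=-d_jx_j(t)+\sum_{k=1}^nb_{jk}g_k(x_k(t-\tau_{jk}(t)))+H_j(t),\label{master}\\
\dot y_j(t)&=-d_jy_j(t)+\sum_{k=1}^nb_{jk}g_k(y_k(t-\tau_{jk}(t)))+H_j(t)+u_j(t),\label{slave}
\end{align}
for $j=1,\dots,n$. Here $x_j,y_j,b_{jk}\in\C$, $d_j>0$, the input $H$ is bounded and measurable, and the initial functions are continuous. The controller $u_j$ will have a linear gain $\mu_j$, and we write $c_j=d_j+\mu_j>0$.

For $0<\delta<1$, let $\mathcal D(\delta)$ be the class of families of bounded Lipschitz delays $\tau_{jk}\ge0$ with $\dot\tau_{jk}\le\delta$ almost everywhere. Throughout, $\lambda=1/(1-\delta)$.

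\begin{asu}\label{a1}
Each $g_k:\C\to\C$ is odd, bounded, globally Lipschitz and not identically zero.
\end{asu}

Let $\G_k$ be the closed convex hull of the Jacobians of $g_k$ at its points of differentiability. It is compact. Let $Y_k\subset\C$ be the span of their ranges, put $Y=Y_1\times\dots\times Y_n$, and write
\[
B_jz=c_j^{-1}\sum_kb_{jk}z_k\qquad(z\in Y).
\]
The A-SYN error is $e=x+y$, and the output error is
\[
w_k=g_k(x_k)+g_k(y_k)=g_k(x_k)-g_k(x_k-e_k).
\]
We have
\begin{equation}\label{hull}
w_k\in\G_ke_k,\qquad 0\in\G_k.
\end{equation}
Indeed, every mollification of $g_k$ has its Jacobians in $\G_k$. Integrating along a segment and letting the mollifier shrink gives the first relation. Letting it widen gives the second, because $g_k$ is bounded.

A \emph{path image} of $v\in Y_k$ at neuron $j$, of length $m\ge1$, is a vector
\[
(G_mc_{k_m}^{-1}b_{k_mk_{m-1}})\cdots(G_1c_{k_1}^{-1}b_{k_1k_0})v,
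\qquad k_0=k,\quad k_m=j,\quad G_s\in\G_{k_s}.
\]

\begin{asu}[Irreducibility]\label{a2}
For all $j,k$ and all nonzero $v\in Y_k$, the path images of $v$ at neuron $j$ span $Y_j$.
\end{asu}

This assumption does not depend on the gains and is used only for necessity. It holds, for example, for every strongly connected network with activation $\tanh(|z|)z/|z|$. By compactness of the unit spheres, it has the following uniform form.
\begin{itemize}
\item[(U)] There are $N_1$ and $C_0$ such that, for every unit $v\in Y_k$, each $Y_j$ has a basis of path images of $v$ of length at most $N_1$, in which all unit vectors have coordinates bounded by $C_0$.
\end{itemize}

To measure the error, we give each connection its own norm.

\begin{mydef}
For $1\le p<\infty$, let $r_p$ be the infimum of the $\gamma>0$ for which there are norms $\|\cdot\|_{jk}$ on $Y_k$ with
\begin{equation}\label{gain}
\sum_{l=1}^n\|GB_jz\|_{lj}^p\le\gamma^p\sum_{k=1}^n\|z_k\|_{jk}^p
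\qquad\text{for all }j,\ G\in\G_j,\ z\in Y.
\end{equation}
Define $r_\infty$ in the same way, with norms $\|\cdot\|_k$ on $Y_k$ and the inequality $\|GB_jz\|_j\le\gamma\max_k\|z_k\|_k$. Finally, put
\[
\Theta(\delta)=\inf_{1\le p<\infty}\lambda^{1/p}r_p.
\]
\end{mydef}

In (\ref{gain}) one may equally use seminorms for which each $\sum_j\|\cdot\|_{jk}$ is a norm. Adding $\epsilon|\cdot|^p$ to their $p$-th powers turns them into norms, increases the right side, and multiplies the left side by $1+O(\epsilon)$. Taking $\|\cdot\|_{jk}=\|\cdot\|_k$ shows that
\begin{equation}\label{infty}
r_p\le n^{1/p}r_\infty,\qquad\text{and hence}\qquad\Theta(\delta)\le r_\infty.
\end{equation}

\section{Main results}\label{main}

We use the memoryless controller
\begin{equation}\label{control}
u_j=-2H_j-\mu_je_j-(\rho|e_j|^\beta+\eta)\sgn e_j,
\end{equation}
where $\beta\in(0,1)$ is fixed, $\rho\ge0$ and $\eta>0$. The error satisfies, in the sense of Filippov,
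\begin{equation}\label{error}
\dot e_j\in-c_je_j+\sum_kb_{jk}w_k(t-\tau_{jk}(t))-(\rho|e_j|^\beta+\eta)\sgn e_j.
\end{equation}
Since the activations are bounded, a large $\eta$ forces A-SYN whatever the $c_j$ are. The linear gains matter when the relay is small, which leads to the following definition.

\begin{mydef}\label{prop}
The networks achieve \emph{finite time A-SYN at rate $\delta$} if $e(t)=0$ for all large $t$, for all delays in $\mathcal D(\delta)$, all bounded inputs, all $\rho\ge0$, $\eta>0$, and all initial functions.
\end{mydef}

\begin{thm}\label{th}
Let Assumption \ref{a1} hold and let $0<\delta<1$.
\begin{itemize}
\item[(a)] If $\Theta(\delta)<1$, the networks achieve finite time A-SYN at rate $\delta$. For delays bounded by $\tau$, the error vanishes for
\[
t\ge M\ln(2+E/\eta),\qquad E=\max_{-\tau\le s\le0}|e(s)|,
\]
where $M$ depends only on the network, the linear gains, $\delta$ and $\tau$.
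\item[(b)] Suppose that Assumption \ref{a2} holds and $\Theta(\delta)>1$. For every $\epsilon>0$ there are $\tau,h,\eta_0>0$ with the following property. Whenever $\rho,\eta\le\eta_0$, there are smooth delays with
\[
0\le\tau_{jk}\le\tau,\qquad-\epsilon\le\dot\tau_{jk}\le\delta,
\]
an input with $|H|\le h$, and initial functions for which $e(t)$ does not tend to $0$.
\end{itemize}
\end{thm}

In particular, the constraints $\dot\tau_{jk}\le\delta$ and $|\dot\tau_{jk}|\le\delta$ give the same threshold. Part (a) follows from the classical Krasovskii argument and a second, finite time phase, as in \cite{wang,liuli}.

\begin{proof}[Proof of Theorem \ref{th}(a)]
Choose $p$, $\gamma$ and norms satisfying (\ref{gain}) with $\gamma^p<1-\delta$. The function
\[
W_j(z)=\max_{G\in\G_j}\sum_l\|Gz\|_{lj}^p
\]
is convex, nonnegative and zero at $0$. Put $v_j=c_j^{-1}\sum_kb_{jk}w_k(t-\tau_{jk})$. Where $e_j\ne0$, we have $\dot e_j=c_j(v_j-e_j)-\kappa e_j$ with $\kappa\ge0$. For small $s>0$, the point $e_j+s\dot e_j$ is therefore a convex combination of $e_j$, $v_j$ and $0$. Convexity and (\ref{gain}) give, almost everywhere,
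\begin{equation}\label{node}
c_j^{-1}\frac d{dt}W_j(e_j)\le-W_j(e_j)+W_j(v_j)\le-W_j(e_j)+\gamma^p\sum_{k:\,b_{jk}\ne0}\|w_k(t-\tau_{jk})\|_{jk}^p.
\end{equation}
This also holds where $e_j=0$, since $W_j(e_j)$ has a minimum there.

Choose $\theta\in(\lambda\gamma^p,1)$. Then choose $\alpha>0$ with $\alpha\le(1-\theta)\min_jc_j$ and $\theta(1-\delta)\exp(-\alpha\tau)\ge\gamma^p$. Put
\begin{equation}\label{LK}
V=\sum_jc_j^{-1}W_j(e_j(t))+\theta\sum_{j,k}\int_{t-\tau_{jk}(t)}^t\exp(-\alpha(t-s))\|w_k(s)\|_{jk}^p\,ds.
\end{equation}
By (\ref{hull}), $\sum_j\|w_k\|_{jk}^p\le W_k(e_k)$. Together with (\ref{node}), this gives $\dot V\le-\alpha V$. Hence $|w(t)|=O(E\exp(-\alpha t/p))$, and wherever $e_j\ne0$,
\[
\frac d{dt}|e_j|\le-c_j|e_j|+CE\exp(-\alpha t/p)-\eta.
\]
As $\alpha/p<c_j$, we may enlarge $C$ so that also $|e_j|\le CE\exp(-\alpha t/p)$.

Let $T_1\ge0$ be the first time at which this bound is at most $\eta/2$. From then on $|e_j|\le\eta/2$, and $|e_j|$ decreases at rate at least $\eta/2$ whenever it is positive. So $e(t)=0$ for $t\ge T_2=T_1+1$.
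\end{proof}

Part (b) needs three lemmas. Assumptions \ref{a1} and \ref{a2} are in force until the end of its proof. The first lemma turns the failure of all exponents into a finite set of signals that reproduces itself with gain.

\begin{lem}\label{dual}
Let $\lambda_0\ge1$ and $1<\gamma<\inf_p\lambda_0^{1/p}r_p$. There are a nonempty finite set $Z$ of triples $a=(j_a,G_a,z_a)$ with $G_a\in\G_{j_a}$ and $z_a\in Y\setminus\{0\}$, weights $\nu_a>0$, and real numbers $P_{aa'}$ with the following property. Put $Z_j=\{a:j_a=j\}$ and $v_a=\gamma^{-1}G_aB_{j_a}z_a$. Then, for all $j,k$,
\begin{gather}
z_{a,k}=\sum_{a'\in Z_k}P_{aa'}v_{a'}\quad(a\in Z_j),\label{repro}\\
\sum_{a'\in Z_k}|P_{aa'}|\le1\quad(a\in Z_j),\qquad
\sum_{a\in Z_j}\nu_a|P_{aa'}|\le\lambda_0\nu_{a'}\quad(a'\in Z_k).\label{sums}
\end{gather}
\end{lem}

\begin{proof}
Consider families $q=(q_{jk})$ of even convex functions $q_{jk}:Y_k\to[0,\infty]$ that vanish at $0$. Put $Q_k=\sum_jq_{jk}$. To a triple $(j,G,z)$ associate the inequality
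\begin{equation}\label{cert}
\lambda_0Q_j(\gamma^{-1}GB_jz)\le\sum_kq_{jk}(z_k).
\end{equation}
We claim that there is a finite set $Z$ of triples, with $z\ne0$, on which no finite-valued $q$ satisfies all these inequalities strictly.

Suppose not, and fix a nonzero $v_0\in Y_1$. Strictness at $(1,0,(v_0,0,\dots,0))$ forces $Q_1(v_0)>0$, so we may normalize $Q_1(v_0)=1$. Let $\mathcal B$ be the set of $[0,\infty]$-valued families with $Q_1(v_0)=1$ that satisfy (\ref{cert}) for all triples. All these conditions are closed under pointwise convergence. By Tychonoff's theorem, the convex set $\mathcal B$ is compact and nonempty.

Taking only one entry of $z$ nonzero gives $Q_j(\gamma^{-1}Gc_j^{-1}b_{jk}v)\le Q_k(v)$ on $\mathcal B$. Iterate this along paths and use (U), evenness and convexity. We obtain $\kappa>0$ such that, for all $q\in\mathcal B$ and all $j,k$,
\begin{equation}\label{harnack}
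Q_j(v')\le Q_k(v)\qquad\text{whenever }|v'|\le\kappa|v|.
\end{equation}

$(I)$ Suppose that some $q\in\mathcal B$ has $Q_k(v)=\infty$, or $Q_k(v)=0$, for some $k$ and $v\ne0$. Put $K_j=\{Q_j<\infty\}$ in the first case and $K_j=\{Q_j=0\}$ in the second. By (\ref{harnack}) and $Q_1(v_0)=1$, each $K_j$ is a bounded symmetric convex neighbourhood of $0$ in $Y_j$. By (\ref{cert}), $GB_jz\in\gamma K_j$ whenever all $z_k\in K_k$. The gauges of these sets show that $r_\infty\le\gamma$. By (\ref{infty}), this contradicts the choice of $\gamma$.

$(II)$ Otherwise $\mathcal B$ is a compact convex subset of a product of real lines, and $q\mapsto q(2\,\cdot)/Q_1(2v_0)$ maps it continuously into itself. The Schauder--Tychonoff theorem gives a fixed point. It satisfies $q(2\,\cdot)=2^pq$, where $p\ge1$ by convexity. The family
\[
\tilde q_{jk}(v)=\int_1^2q_{jk}(sv)s^{-p-1}\,ds
\]
is even, convex and homogeneous of degree $p$, and it satisfies (\ref{cert}). So the $\tilde q_{jk}^{1/p}$ are seminorms, their sums over $j$ are norms, and (\ref{gain}) holds with constant $\gamma\lambda_0^{-1/p}$. This is again a contradiction, and the claim is proved.

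As $q$ ranges over finite-valued families, the slacks of (\ref{cert}) form a convex cone in $\mathbb R^Z$ that misses the open positive orthant. Separation gives weights $\nu_a\ge0$, not all zero, whose pairing with every slack vector is nonpositive. Discard the triples of weight zero. Letting a single $q_{jk}=\varphi$ be nonzero, we get
\begin{equation}\label{order}
\sum_{a\in Z_j}\nu_a\varphi(z_{a,k})\le\lambda_0\sum_{a'\in Z_k}\nu_{a'}\varphi(v_{a'})
\end{equation}
for every finite even convex $\varphi$ with $\varphi(0)=0$.

The last step is a version of Blackwell's comparison argument \cite{blackwell}. Fix $j,k$ with $Z_j\ne\emptyset$, and vectors $f_a\in Y_k$ for $a\in Z_j$. By linear programming duality, the maximum of $\sum\nu_aP_{aa'}\langle f_a,v_{a'}\rangle$ subject to (\ref{sums}) equals
\[
\sum_{a\in Z_j}\nu_as_a+\lambda_0\sum_{a'\in Z_k}\nu_{a'}t_{a'}
\]
for some $s_a,t_{a'}\ge0$ with $s_a+t_{a'}\ge|\langle f_a,v_{a'}\rangle|$. Take $\varphi(v)=\max_a(|\langle f_a,v\rangle|-s_a)^+$. Then $\varphi(v_{a'})\le t_{a'}$ and $\langle f_a,z_{a,k}\rangle\le s_a+\varphi(z_{a,k})$. By (\ref{order}), $\sum\nu_a\langle f_a,z_{a,k}\rangle$ does not exceed the maximum. Hence no linear functional separates $(z_{a,k})_{a\in Z_j}$ from the compact convex set of right sides of (\ref{repro}) allowed by (\ref{sums}).
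\end{proof}

Next we consider a discrete network in which signals may be reordered freely. A \emph{circuit} of depth $N$ on a finite set $\Sigma$ consists of permutations $\pi^m_{jk}$ of $\Sigma$ and matrices $G^m_j(\sigma)\in\G_j$, for $1\le m\le N$. It acts on a signal $w^0:\Sigma\to Y$ by
\begin{equation}\label{circuit}
w_j^m(\sigma)=G_j^m(\sigma)c_j^{-1}\sum_kb_{jk}\,w_k^{m-1}\big((\pi^m_{jk})^{-1}\sigma\big).
\end{equation}
The \emph{constant signal} $v\in Y_k$ has $w^0_k\equiv v$ and all other components zero.

\begin{lem}\label{amp}
Let $\Theta(\delta)>1$ and $K>0$. There are a finite set $\Sigma$, an integer $\Lambda$, a subset $S$ with $|S|\le|\Sigma|/\Lambda$, and a neuron $j_*$ with the following property. For every $k$ and every unit $v\in Y_k$, some circuit of depth $N\ge3$ with $\lambda^N\le\Lambda$, started from the constant signal $v$, gives
\[
\frac{\lambda^N}{|\Sigma|}\sum_{\sigma\in S}|w^N_{j_*}(\sigma)|\ge K.
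\]
\end{lem}

\begin{proof}
Choose $1<\lambda_0<\lambda$ and $1<\gamma<(\lambda_0/\lambda)\Theta(\delta)$. Since $p\ge1$, Lemma \ref{dual} applies. Normalize $\sum_a\nu_a=\lambda^{-N_1}/4$. By (\ref{repro}), some $v_{a_*}$ is nonzero. Put $j_*=j_{a_*}$.

Fix $N_0\ge2$, put $\Lambda=\lceil\lambda^{N_0+N_1}\rceil$, and let $\Sigma_0=\{1,\dots,D\}$ with $D$ large. For each layer $0\le m\le N_0$, designate disjoint subsets of $\Sigma_0$, of sizes $n_a^m=\lceil D\nu_a\lambda^{-m}\rceil$, as the copies of the triples $a$. The set $S_0$ of all copies in layer $N_0$ has at most $D/\Lambda$ elements when $D$ is large.

For the moment, replace the permutation of link $(j,k)$ in (\ref{circuit}) by a real $D\times D$ matrix. Its entry from a copy of $a'\in Z_k$ in layer $m-1$ to a copy of $a\in Z_j$ in layer $m$ is $P_{aa'}/n_{a'}^{m-1}$, and its other entries vanish. By (\ref{sums}), its absolute row sums are at most $1$. Its absolute column sums are at most $\lambda_0/\lambda+o(1)$ as $D\to\infty$, so they too are at most $1$.

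Put $G^m_{j_a}=G_a$ on the copies of $a$, and let all other $G^m_j$ vanish. Start from the signal that equals $v_a$ at neuron $j_a$ on the copies of $a$, and is zero elsewhere. By (\ref{repro}), the value on the copies of $a$ in layer $m$ is $\gamma^mv_a$. Thus the \emph{yield}
\[
\lambda^{N_0}D^{-1}\sum_{\sigma\in S_0}|w_{j_*}^{N_0}(\sigma)|
\]
is at least $\nu_{a_*}|v_{a_*}|\gamma^{N_0}$.

By Birkhoff's theorem, a matrix with absolute row and column sums at most $1$ is a convex combination of signed permutation matrices. The yield is convex in each matrix separately. We can therefore replace the matrices, one at a time, by signed permutations without lowering it. Now put $\Sigma=\Sigma_0\times\{\pm\}$ and $S=S_0\times\{\pm\}$, and represent signals by $w(\sigma,\pm)=\pm w(\sigma)$. Signed permutations become permutations, and we have a circuit with the same yield.

It remains to change the initial signal. By (U), that signal is a sum of at most $4n$ terms $\pm C'\theta(\sigma)v'$. Here $0\le\theta\le1$, $v'$ is a path image of $v$ of length at most $N_1$, and $C'=C_0\max_a|v_a|$. By the triangle inequality, one of the signals $\theta(\sigma)v'$ has yield at least $\nu_{a_*}|v_{a_*}|\gamma^{N_0}/(4nC')$.

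This signal is produced from the constant signal $v$ by at most $N_1$ preliminary layers. Use identity permutations, the matrices of the path along the path, and zero matrices off it. Multiply the last matrix by $\theta(\sigma)$. This is allowed because $\G_j$ is convex and contains $0$. The total depth satisfies $N_0<N\le N_0+N_1$, and a large $N_0$ completes the proof.
\end{proof}

Delays in $\mathcal D(\delta)$ cannot reorder signals. The next lemma overcomes this by arranging labelled points so that every permutation of the labels is nearly realized by a nearly rigid motion.

\begin{lem}\label{shuffle}
Let $\Omega$ be a nonempty finite set and $0<\epsilon_1<1$. There are a nonempty finite $X\subset\mathbb Z$ and a labelling $F:X\to\Omega$ with the following property. For every permutation $\pi$ of $\Omega$ there is a random map $\psi:X\to\mathbb R$, with finitely many outcomes, such that $\psi-\mathrm{id}$ is always $\epsilon_1$-Lipschitz and
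\begin{equation}\label{match}
\Pr\{\psi(\xi)\in X,\ F(\psi(\xi))=\pi F(\xi)\}\ge1-\epsilon_1\qquad\text{for every }\xi\in X.
\end{equation}
The same is true after composing $F$ with any permutation of $\Omega$.
\end{lem}

\begin{proof}
List the permutations of $\Omega$ as $\varpi_0,\dots,\varpi_{r-1}$, with indices read modulo $r$. Fix an integer $L\ge2r/\epsilon_1$. Suppose that $(X,F)$ has the stated property with failure probability at most $\theta$ in (\ref{match}). A single point has it with $\theta=1$.

For a large integer $D$, let $X'$ consist of the copies $X+mD$, $0\le m<rL^2$, and put $F'(\xi+mD)=\varpi_mF(\xi)$. Divide the copies into $L$ consecutive groups of $rL$.

Given $\pi$, choose a group and a number $s\in\{0,\dots,r-1\}$, uniformly and independently. Put $s_m=s$ before the chosen group and $s_m=s-r$ after it. Interpolate across the group so that $|s_{m+1}-s_m|\le1/L$. Outside the chosen group, $m+s_m$ is the index of a copy and is congruent to $m+s$ modulo $r$. Define
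\[
\psi'(\xi+mD)=\psi_m(\xi)+(m+s_m)D.
\]
Here $\psi_m=\mathrm{id}$ if $\varpi_{m+s}=\pi\varpi_m$. Otherwise $\psi_m$ is drawn from the law provided by $(X,F)$ for the permutation $\varpi_{m+s}^{-1}\pi\varpi_m$.

Within each copy the Lipschitz bound is inherited. Between copies $m\ne m'$, displacements differ by at most $|m-m'|D/L+O(1)$, and distances are at least $|m-m'|D-O(1)$. So the bound holds on $X'$ for large $D$.

A given copy lies in the chosen group with probability $1/L$. If it does not, then with probability $1/r$ we have $\varpi_{m+s}=\pi\varpi_m$, and all its points are matched. The new failure probability is therefore at most $1/L+(1-1/r)\theta$. Under iteration this bound tends to $r/L\le\epsilon_1/2$, so finitely many steps suffice. The last assertion follows by conjugating $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th}(b)]
We build a cycle that reproduces an error of fixed size, and repeat it forever.

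\textit{Step 1: windows.} Apply Lemma \ref{amp} with $K=108$. Put $\Omega=\Sigma^\Lambda$, and let permutations of $\Sigma$ act on $\Omega$ coordinatewise. Apply Lemma \ref{shuffle} with a small $\epsilon_1$ to obtain $X$ and $F$. The constants $C$ and $C_1$ below depend only on the network, the $c_j$, $\delta$ and $\Lambda$. The other parameters are chosen in the order
\[
\epsilon_1,\quad L,\quad\ell,\quad T,\quad\zeta,\quad R,\quad\eta_0,
\]
with $L,\ell,T$ large and the rest small. They are the same in all cycles.

Divide $[-T,\infty)$ into windows of length $T$, and measure positions in a window from its midpoint. Call a window \emph{active} if $|e|+|\dot e|\le C_1R$ almost everywhere on it, and there are a neuron $k_0$ and offsets $o_\xi\in[0,\Lambda^2L]$ with
\begin{equation}\label{active}
\sum_{\xi\in X}\int_{I^0_\xi}\max_{G\in\G_{k_0}}|Ge_{k_0}(t)|\,dt\ge R,\qquad I^0_\xi=\ell\xi+o_\xi+[0,\Lambda L].
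\end{equation}
A suitable constant initial error makes $[-T,0]$ active if $C_1$ is large. Given an active window $J_0$, followed by $J_1,J_2,\dots$, we shall make some $J_N$ active. Then (\ref{active}) holds infinitely often, and $e$ does not tend to $0$.

Our delays will make $t\mapsto t-\tau_{jk}(t)$ map each window onto the preceding one, so $\tau=2T$. We prescribe the master trajectory and define $H$ by (\ref{master}). Equation (\ref{error}) is then solved window by window, uniquely because the control term is monotone. In particular, the error on a window is known before the master trajectory on that window has to be chosen.

\textit{Step 2: the delays.} Cut each $I_\xi^0$ into $\Lambda$ slots of length $L$. After shifting all offsets by $L/2$ if necessary, the first halves of the slots contribute at least $R/2$ to (\ref{active}). Choose a measurable maximizing matrix there. Keep it only where the resulting output lies in one suitably chosen quadrant, and multiply it by a constant in $(0,1]$. Set all other matrices on $J_0$ to zero.

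This gives $G_k(t)\in\G_k$ on $J_0$ for which $\bar w_k=G_ke_k$ is supported at neuron $k_0$, in the first halves of the slots, and satisfies
\begin{equation}\label{seed}
\int_{J_0}|\bar w_{k_0}|=\frac R8,\qquad v:=\int_{J_0}\bar w_{k_0},\qquad|v|\ge\frac R{12}.
\end{equation}
Take the circuit of Lemma \ref{amp} for $v/|v|$, and let $N$ be its depth.

Compose $F$ with a uniformly random permutation of $\Omega$, and call the result $F$ again. Each $F(\xi)$ is now uniform on $\Omega$. Given this labelling, draw independent maps $\psi^m_{jk}$ for the permutations $\pi^m_{jk}$ from Lemma \ref{shuffle}.

In $J_m$, $1\le m\le N$, put $I^m_\xi=\ell\xi+[0,\lambda^m\Lambda L]$ and cut this interval into $\Lambda$ equal slots. Put $G_j(t)=G_j^m(F(\xi)_\iota)$ on slot number $\iota$, and $G_j(t)=0$ outside the slots.

Let $\Psi^m_{jk}$ map each $I^{m-1}_\xi$ affinely, with slope $\lambda$, onto $\ell\psi^m_{jk}(\xi)+[0,\lambda^m\Lambda L]$ in $J_m$. For large $\ell$ and then large $T$, all these intervals lie in the middle halves of their windows. Moreover, the mean slope required on each complementary interval is within $2\epsilon_1$ of $1$. For small $\epsilon_1$, the map therefore extends to a smooth increasing bijection $J_{m-1}\to J_m$ with slope in $[1/(1+\epsilon),\lambda]$. We take the slope to be $1$ near the endpoints and to have total variation at most $C|X|$. Define
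\[
\tau_{jk}(t)=t-(\Psi^m_{jk})^{-1}(t),\qquad t\in J_m.
\]
These delays equal $T$ near the ends of the windows, and satisfy $-\epsilon\le\dot\tau_{jk}\le\delta$.

\textit{Step 3: the linear response.} On $J_1,\dots,J_N$ consider
\begin{equation}\label{linear}
\dot{\bar e}_j=-c_j\bar e_j+\sum_kb_{jk}\bar w_k(t-\tau_{jk}(t)),\qquad\bar w_j=G_j(t)\bar e_j,
\end{equation}
with $\bar e$ reset to $0$ at the start of each window. Since $\Psi^m_{jk}$ has slope $\lambda$ on the support of $\bar w$, for $t\in J_m$ we have
\begin{equation}\label{voc}
\bar e_j(t)=\lambda\sum_k\int_{\{s\in J_{m-1}:\,\Psi^m_{jk}(s)\le t\}}\exp\big(-c_j(t-\Psi^m_{jk}(s))\big)b_{jk}\bar w_k(s)\,ds.
\end{equation}
Both $\sup_{J_m}|\bar e|$ and $\int_{J_m}|\bar w|$ are thus at most $C\int_{J_{m-1}}|\bar w|$. By (\ref{seed}),
\begin{equation}\label{supbound}
|\bar e|\le CR,\qquad\text{with }C\text{ independent of }C_1.
\end{equation}

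In $J_N$, \emph{select} slot $\iota$ of $I^N_\xi$ if $\iota$ is the only index with $F(\xi)_\iota\in S$. On a selected slot, let $f(t)$ be a unit vector in the direction of the circuit output $w^N_{j_*}(F(\xi)_\iota)$, or zero if that output is zero. Put $f=0$ elsewhere.

The kernel in (\ref{voc}) is $c_j^{-1}$ times an exponential probability density. Iterating (\ref{voc}) therefore gives
\begin{equation}\label{paths}
\int_{J_N}\langle f,\bar w_{j_*}\rangle=\lambda^N\int_{J_0}\sum_{k_1,\dots,k_{N-1}}\mathbb E_\vartheta\big\langle f(t_N),A_N\cdots A_1\bar w_{k_0}(t_0)\big\rangle\,dt_0,
\end{equation}
where $k_N=j_*$ and
\[
t_m=\Psi^m_{k_mk_{m-1}}(t_{m-1})+\vartheta_m,\qquad A_m=G_{k_m}(t_m)c_{k_m}^{-1}b_{k_mk_{m-1}}.
\]
The $\vartheta_m$ are independent exponential variables with rates $c_{k_m}$. A term is zero if some $t_m$ falls outside the slots of $J_m$.

Fix a path, and a time $t_0$ in the first half of slot $\iota$ of $I^0_\xi$. Put $\xi_0=\xi$ and $\xi_m=\psi^m_{k_mk_{m-1}}(\xi_{m-1})$. By (\ref{match}) and independence between layers, with probability at least $1-N\epsilon_1$ all $\xi_m$ lie in $X$ and $F(\xi_m)=\pi^m_{k_mk_{m-1}}F(\xi_{m-1})$. For large $L$, we also have $\sum_m\vartheta_m<L/2$ with probability at least $1-\epsilon_1$. On these two events, $t_m$ lies in slot $\iota$ of $I^m_{\xi_m}$ for every $m$. The term in (\ref{paths}) then equals its \emph{ideal} value, in which the label follows the permutations exactly and the slot number does not change.

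Replacing every term by its ideal value changes the expectation of (\ref{paths}) by at most $C\epsilon_1R$. We choose $\epsilon_1$ so that this is at most $R$.

In the ideal terms, the final label is uniform on $\Sigma^\Lambda$. Given that its $\iota$-th coordinate is $\sigma\in S$, the slot is selected with probability
\[
\theta_*=(1-|S|/|\Sigma|)^{\Lambda-1}\ge1/3.
\]
For fixed $\sigma$, the sum of the ideal products over all paths is the output of (\ref{circuit}) at $\sigma$ for the constant signal $\bar w_{k_0}(t_0)$. It is linear in that signal and does not depend on $\xi$ or $\iota$. Integrating over $t_0$, the ideal expectation is
\[
\theta_*|v|\frac{\lambda^N}{|\Sigma|}\sum_{\sigma\in S}|w^N_{j_*}(\sigma)|\ge\frac13\cdot\frac R{12}\cdot108=3R.
\]
We can therefore fix a labelling and maps $\psi^m_{jk}$ for which (\ref{paths}) is at least $2R$. If $U$ is the union of the selected slots, then
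\begin{equation}\label{twoR}
\int_U\max_{G\in\G_{j_*}}|G\bar e_{j_*}(t)|\,dt\ge2R.
\end{equation}
Each $I_\xi^N$ contains at most one selected slot. Its length is $\lambda^NL\le\Lambda L$, and its offset from $\ell\xi$ is at most $\Lambda^2L$. So $U$ lies in a set of the form used in (\ref{active}).

\textit{Step 4: the nonlinear network.} Let $\tilde e$ solve (\ref{linear}) without resets, starting from the true error at the end of $J_0$. The forcing terms and the matrices $G_j(t)$ are supported in the middle halves of the windows. Induction on the window gives
\begin{equation}\label{reset}
|\tilde e-\bar e|\le CR\exp(-T\min_jc_j/4)\qquad\text{on }J_2\cup\dots\cup J_N.
\end{equation}

We now realize the matrices $G_k(t)$ on $J_0,\dots,J_{N-1}$ by rapid motion of the master. Choose finitely many points of differentiability of $g_k$ such that the convex hull of their Jacobians is $\zeta$-dense in $\G_k$. Cut the windows into intervals of length between $\zeta/2$ and $\zeta$. On each interval, let $x_k$ start at $0$, visit these points along straight segments, and return to $0$, spending a fraction $\zeta$ of the time in transit. Choose the resting times so that the mean Jacobian at rest is within $\zeta$ of the mean of $G_k(t)$. Then $x$ and $\dot x$ are bounded independently of the cycle. Hence so is $H$, by some $h$.

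In what follows, constants in $O(\cdot)$ may depend on $X$ and $T$, but not on $\zeta$, $R$ or the cycle. The nonlinear control terms can only decrease $|e_j|$, so $e=O(R)$ on $J_0,\dots,J_N$. Choose $R$ so small that $|w_k-Dg_k(x_k)e_k|\le\zeta R$ at the resting points. Then choose $\eta_0$ so small that $\rho|e_j|^\beta+\eta\le\zeta R$. This also gives $\dot e=O(R)$, so $e$ varies by $O(\zeta R)$ on each small interval.

It follows that the integral of $w_k-G_ke_k$ over any subinterval of $J_0\cup\dots\cup J_{N-1}$ is $O(\zeta R)$. The slopes of the $\Psi^m_{jk}$ have uniformly bounded variation. After a change of variable and an integration by parts, $e$ therefore satisfies the variation-of-constants equation of $\tilde e$ up to a uniform error $O(\zeta R)$. Induction on the window gives $|e-\tilde e|=O(\zeta R)$ on $J_1,\dots,J_N$.

Choose first $T$ large and then $\zeta$ small. By (\ref{reset}), $|e-\bar e|\le\epsilon_2R$ on $J_{N-1}\cup J_N$, where $\epsilon_2\le1$ is as small as we like. By (\ref{supbound}) and (\ref{error}), $|e|+|\dot e|\le C_1R$ on $J_N$, provided $C_1$ was chosen large enough at the outset. The measure of $U$ is at most $|X|\Lambda L$, which does not depend on $T$ or $\zeta$. So (\ref{twoR}) gives (\ref{active}) on $J_N$ when $\epsilon_2$ is small.

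Thus $J_N$ is active. The master trajectory on $J_N$ has not yet been chosen, so the next cycle can start there.
\end{proof}

\begin{cor}\label{iff}
Let Assumptions \ref{a1} and \ref{a2} hold and let $0<\delta<1$. Finite time A-SYN at rate $\delta$ holds for all linear gains in some neighbourhood of $(\mu_1,\dots,\mu_n)$ if and only if $\Theta(\delta)<1$.
\end{cor}

\begin{proof}
Changing each $c_j$ by a factor in $[1/s,s]$ changes $\Theta(\delta)$ by at most the factor $s$. Dividing all $c_j$ by $s>1$ multiplies it by exactly $s$. Now apply Theorem \ref{th}.
\end{proof}

The next corollary shows when a bound on the derivative stops being useful. It also covers the unrestricted delays considered in \cite{liuli}.

\begin{cor}\label{sat}
Let Assumption \ref{a1} hold, and let every neuron have at most $\Delta$ nonzero incoming weights. If $0<\delta<1$ and $\delta\ge1-1/\Delta$, then $\Theta(\delta)=r_\infty$. If $r_\infty<1$, finite time A-SYN holds for all bounded measurable delays. Under Assumption \ref{a2}, delays of such a rate and unrestricted delays therefore have the same threshold.
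\end{cor}

\begin{proof}
From norms satisfying (\ref{gain}), form $\|\cdot\|_k=(\sum_j\|\cdot\|_{jk}^p)^{1/p}$. Applying (\ref{gain}) with $z_k=0$ wherever $b_{jk}=0$ gives $r_\infty\le\Delta^{1/p}r_p\le\lambda^{1/p}r_p$. With (\ref{infty}), this proves the equality.

If $r_\infty<1$, we can thus choose $p$ and $\gamma$ with $\Delta\gamma^p<1$. Inequality (\ref{node}) does not use the derivative of the delays, and its last term is at most $\Delta\gamma^p\max_k\sup_{[t-\tau,t]}W_k(e_k)$. Choose $\alpha>0$ with $\alpha/c_j+\Delta\gamma^p\exp(\alpha\tau)<1$ for all $j$. Comparison with a multiple of $\exp(-\alpha t)$, as in Halanay's inequality, shows that all $W_j(e_j)$ decay exponentially. The proof ends as in Theorem \ref{th}(a).
\end{proof}

\begin{rem}
Without instantaneous couplings, and with equal real and imaginary gains, the conditions on the linear gains in \cite{liuli} imply $r_\infty<1$. That paper also needs a relay that dominates the delayed weights, whereas any $\eta>0$ suffices here. On the other hand, it allows instantaneous couplings, and it overcomes a constant input with the relay instead of cancelling it.
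\end{rem}

\begin{rem}
The dependence on $\delta$ does not occur in real-valued networks. There, let $L_j$ be the least Lipschitz constant of $g_j$. Let $\varrho$ be the spectral radius of $(L_j|b_{jk}|/c_j)$, with a nonnegative eigenvector $v$. Inserting $z_k=\pm v_k$, with the sign of $b_{jk}$, into (\ref{gain}) and summing over $j$ gives $r_p\ge\varrho$. Weighted maximum norms give $r_\infty\le\varrho$. Hence $\Theta(\delta)=\varrho$ for every $\delta$.
\end{rem}

\begin{rem}
The proofs use only that the states lie in a Euclidean space and the weights act linearly. With orthants in place of quadrants and adjusted constants, they apply to quaternion-valued networks. They also apply to SYN, with $e=y-x$. In that case neither oddness nor the term $-2H_j$ is needed.
\end{rem}

\section{Numerical examples}\label{nu}

All values in this section come from closed formulas.

\textit{Example 1.} Take $n=2$, $c_1=c_2=c$, $b_1,b_2>0$, and
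\[
(b_{jk})=\begin{pmatrix}b_1&-ib_2\\-ib_2&b_1\end{pmatrix},\qquad
g_k(z)=\int_0^{\re z}(\cos^2s+i\sin^2s)\cos4s\,ds.
\]
Every $G\in\G_k$ has the form $Gz=\chi\re z$ with $|\re\chi|+|\im\chi|\le1$, and both $\chi=1$ and $\chi=i$ occur. A neuron reads the real part of its own output and the imaginary part of the other output. Hence Assumptions \ref{a1} and \ref{a2} hold, with $Y_k=\C$.

Let $p'$ be the exponent conjugate to $p$. We claim that $r_p=\|(b_1,b_2)\|_{p'}/c$. For the upper bound, use the seminorm $|\re z|$ on the loops and $|\im z|$ on the other links, and apply H\"older's inequality. For the lower bound, take any norms satisfying (\ref{gain}), and choose $j$ and $\chi\in\{1,i\}$ to maximize $\sum_l\|\chi\|_{lj}^p$. Inserting $z_j=s$ and $z_{3-j}=it$ gives
\[
|b_1s+b_2t|^p\le(c\gamma)^p(|s|^p+|t|^p)\qquad(s,t\in\mathbb R),
\]
which proves the claim.

By Theorem \ref{th}, finite time A-SYN at rate $\delta$ holds for $c>c^*(\delta)$ and fails for $c<c^*(\delta)$, where
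\[
c^*(\delta)=\inf_p\lambda^{1/p}\|(b_1,b_2)\|_{p'}.
\]
For $b_1=b_2=1$, this is $\min\{1/(1-\delta),2\}$. So the value $1-1/\Delta$ in Corollary \ref{sat} cannot be lowered when $\Delta=2$.

Now take $(b_1,b_2)=(2,1)$. The derivative of $\ln(\lambda^{1/p}\|(2,1)\|_{p'})$ with respect to $1/p'$ is
\[
-\theta\ln\theta-(1-\theta)\ln(1-\theta)-\ln\lambda,\qquad\theta=\frac1{1+2^{p'}}.
\]
It is strictly increasing in $1/p'$. Hence each $p\in(1,\infty)$ is the unique optimal exponent at the rate $\delta=1-\theta^\theta(1-\theta)^{1-\theta}$. Table \ref{tab} compares the exact threshold with the best bounds from the three usual exponents. For $\delta\ge1-2^{2/3}/3\approx0.471$, we have $c^*(\delta)=3$.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline
$\delta$&optimal $p$&$c^*(\delta)$&$p=1$&$p=2$&$p=\infty$\\
\hline
0.127&$5/4$&2.243&2.291&2.393&3\\
0.294&$3/2$&2.625&2.835&2.662&3\\
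0.394&$2$&2.872&3.299&2.872&3\\
0.437&$3$&2.964&3.552&2.980&3\\
\hline
\end{tabular}
\caption{Critical gains and fixed-exponent bounds for $(b_1,b_2)=(2,1)$, rounded.}\label{tab}
\end{table}

\textit{Example 2.} Let $\delta=1/3$. Take the network of Example 1 with $b_1=b_2=1$ and $c=8/5$. Add a third neuron with $g_3(z)=\tanh(\re z)$, $b_{33}=0.9$ and $c_3=1$. For the two separate networks, $\lambda^{1/p}r_p$ equals
\[
\tfrac54\left(\tfrac34\right)^{1/p}\qquad\text{and}\qquad0.9\left(\tfrac32\right)^{1/p}.
\]
The infima are $15/16$ and $0.9$, so both achieve finite time A-SYN at rate $1/3$.

Join them by real weights $b_{13}=b_{31}=s$. Restricting (\ref{gain}) to a subnetwork shows that $r_p$ of the joined network is at least that of either part. The first expression above exceeds $1.08$ for $p\ge2$, and the second does so for $p\le2$. Hence $\Theta(1/3)\ge1.08$ for every $s$.

Assumption \ref{a2} holds for every $s\ne0$. So finite time A-SYN at rate $1/3$ fails however weak the coupling is, because the two parts need different exponents. The case $s=0$ shows that Assumption \ref{a2} cannot be dropped from Theorem \ref{th}(b).

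\section{Conclusion}\label{conclude}

For irreducible delay-coupled CVNNs with odd, bounded, Lipschitz activations, we have found the exact gain threshold for finite time A-SYN, in the sense of Definition \ref{prop}, at every delay rate $0<\delta<1$. The functional (\ref{LK}) attains this threshold, so no more elaborate functional can improve it. The right exponent depends on the rate and need not be $1$, $2$ or $\infty$.

The necessity proof uses long delays and time-varying inputs. It does not determine the threshold for a prescribed delay bound, for constant inputs, or in the presence of instantaneous couplings. The behaviour exactly at $\Theta(\delta)=1$ is also left open.

\end{document}
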